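\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf\Large Thresholding with Continuation for Sparse Optimization:\\
Optimal Recovery Bound and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

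\noindent{\bf Abstract:}\quad
Nonconvex regularization is meant to recover an $s$-sparse vector in $\R^n$ from fewer
measurements than $\ell_1$ regularization. Its global convergence theory, however, mostly
assumes the restricted isometry property and hence at least order $s\log(n/s)$
measurements. This paper determines what can be achieved with $\cO(s)$ measurements.
On the side of consistency, we prove that any sensing matrix and any decoder that amplify
the noise by at most $(n/s)^\theta$ need $(1-o(1))\,s/(1-e^{-\theta})$ measurements. On the
side of algorithms, we show that iterative hard thresholding with geometric continuation
converges from the origin, with no false prediction, once the number of Gaussian
measurements exceeds an explicit function of the magnitudes of the signal. After a random
rescaling of the columns and a truncation stage, it attains the lower bound for every
$\theta>0$ and each sparse signal, whenever $\log^4(n/s)\le s=o(n)$. Thus the optimal
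tradeoff between measurements and noise is reached in logarithmically many iterations.
Matrices with independent, identically distributed Gaussian entries miss this tradeoff
even under exhaustive search.

\section{Introduction}

We consider the estimation of an $s$-sparse vector $\bar x\in\R^n$ from the observation
\begin{equation}\label{eq-LS}
b=A\bar x+\varepsilon,\qquad A\in\R^{m\times n},\qquad \|\varepsilon\|_2\le\sigma,
\end{equation}
where $m$ is much smaller than $n$. The basic model for this task is the $\ell_0$
regularization problem
\begin{equation}\label{eq-L0}
\min_{x\in\R^n}\ \|Ax-b\|_2^2+\mu\|x\|_0 .
\end{equation}
Two questions are asked of this model and of its surrogates. The first is consistency:
how small is the constant in a recovery bound $\|x^*-\bar x\|_2\le C\sigma$? The second is
global convergence: can such a point $x^*$ be computed without a good initial guess?

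For the $\ell_1$ penalty and Gaussian matrices both questions are settled. When
$n/s\to\infty$, a finite $C$ requires about $2s\log(n/s)$ measurements \cite{DMM}.
Nonconvex penalties promise more. For global minimizers of the $\ell_p$ penalty the
logarithmic term disappears as $p\to0$ \cite{CS}, and replica and state evolution
analyses show gains for the SCAD and log-sum penalties \cite{SO,MRO}. On Gaussian
matrices, however, no first-order method with a bounded number of iterations improves on
Bayesian message passing \cite{CMW}.

Hu, Wang and Yang \cite{HWY} recently studied both questions for the $\ell_{1\text{-}2}$
penalty; see \cite{HHY,JJL} for separable penalties and \cite{WDY} for a later variant.
Their iterative thresholding algorithm with continuation (ITAC) starts at the origin and
lowers the threshold geometrically. Its output is supported in $\supp(\bar x)$ and has
error $\cO(\|\varepsilon\|_2)$, provided that the restricted isometry constant satisfies
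$(\sqrt s+1)\delta_{s+1}<1$. For Gaussian matrices this takes at least order $s^2$
measurements. Their algorithm with truncation needs order $s\log(n/s)$. The range below
$s\log(n/s)$, which motivates nonconvex regularization, is not covered.

In this range even the best possible recovery bound has, to our knowledge, been unknown.
Wu and Verd\'u \cite{WV} proved that $C$ can be finite as soon as $m/s>1$, and Reeves and
Donoho \cite{RD} studied its minimax value for Gaussian matrices. These works do not
provide efficient decoders. Spatial coupling \cite{KMSSZ,DJM} reaches $m/s>1$ efficiently
when $s$ is proportional to $n$ and the signal distribution is known, but does not
identify the optimal $C$. Price and Woodruff \cite{PW} proved that order
$s\log(n/s)/\log C$ measurements are necessary, with an upper bound that is larger by a
factor $\cO(\log^*s)$.

This paper finds the exact tradeoff and shows that continuation attains it. Let the
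columns of $A$ have mean squared norm at most one, and let $\log^4(n/s)\le s=o(n)$. By
Theorems \ref{thm-lower} and \ref{thm-main}, the least number of measurements that permits
$C=(n/s)^\theta$ is
\begin{equation}\label{eq-main}
m=(1+o(1))\,\frac{s}{1-e^{-\theta}};\qquad\text{equivalently,}\qquad
\theta=\log\frac{m}{m-s}+o(1).
\end{equation}
The lower bound holds for every matrix and every decoder. Matrices that are well
conditioned on the support need the larger exponent $s/(m-s)$. For example, at $m=1.1s$
the optimal exponent is about $2.4$, whereas a Gaussian matrix needs at least $10$. The
upper bound rests on Theorem \ref{thm-ITAC}: for a Gaussian matrix, the ITAC for problem
\eqref{eq-L0} converges geometrically, with no false prediction, as soon as $m$ exceeds
\begin{equation}\label{eq-M-intro}
\max_{1\le j\le s}\Big\{j-1+2\log n\sum_{i\ge j}\bar x_{(i)}^2\big/\bar x_{(j)}^2\Big\}
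\end{equation}
by any fixed factor larger than one. Here $\bar x_{(1)},\bar x_{(2)},\dots$ are the nonzero
entries in decreasing order of magnitude. The algorithm needs no knowledge of them. Random
gains on the columns then bring \eqref{eq-M-intro} down to \eqref{eq-main} for each signal.

Several ingredients have precedents. Comparison with an algorithm restricted to the true
support is the method of Tropp and Gilbert \cite{TG}. For equal magnitudes,
\eqref{eq-M-intro} is the bound $2s\log n$ known for orthogonal matching pursuit \cite{FR},
and the benefit of unequal magnitudes is studied in \cite{WZY,Tak}. Unequal powers are used
by Fletcher, Rangan and Goyal \cite{FRG}, whose detector knows their ranking, and in the
superposition codes of Joseph and Barron \cite{JB}, where the nonzero values are known. The
last stage follows the idea of concatenated codes \cite{Forney}. Our guarantees hold for
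each signal with high probability over the matrix, not for all signals at once. They are
asymptotic, and we have not optimized the constants or tested them numerically.

Section 2 proves the lower bound. Section 3 presents the algorithms and their convergence
theory. The appendix verifies a regularity condition for Gaussian matrices.

We write $A_{\cI}$ for the submatrix with columns in $\cI$, and $x_{\cI}$ for the vector
that agrees with $x$ on $\cI$ and vanishes elsewhere. The orthogonal projection onto the
orthogonal complement of the range of $A_{\cJ}$ is $P_{\cJ}^\perp$. A \emph{Gaussian
matrix} with $m$ rows has independent $\mathcal N(0,1/m)$ entries. Logarithms are natural
unless a base is shown. For entropy, mutual information and Fano's inequality we refer to
\cite{CT}.

\section{Consistency theory}

In this section we bound the consistency of all methods at once. Limits are taken along
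sequences with $n/s\to\infty$.

\subsection{Recovery schemes and effective dimension}

\begin{definition}\label{def-scheme}
A recovery scheme consists of a random matrix $A\in\R^{m\times n}$ with
$\E\|A\|_F^2\le n$ and a decoder that produces $x^*$ from $(A,b,\sigma)$. The decoder may
use auxiliary randomness, including that used to build $A$. The scheme has exponent
$\theta$ if
\[
\PP\big(\|x^*-\bar x\|_2\le (n/s)^\theta\sigma\big)\to1
\]
uniformly over $\sigma>0$, $s$-sparse vectors $\bar x$, and vectors $\varepsilon$ with
$\|\varepsilon\|_2\le\sigma$.
\end{definition}

We test a scheme on a random signal. Put $p:=\lfloor n/s\rfloor$ and $L:=\log p$, and
assume $L\ge1$. Split the first $sp$ coordinates into $s$ groups of size $p$. Let $\cS$
contain one index from each group, chosen uniformly and independently. Let $\bar x$ have
independent standard normal entries on $\cS$ and vanish elsewhere, and let $z\in\R^m$ be an
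independent standard normal vector. All of these are independent of the scheme. For
$u\ge0$ define
\[
b_u:=A\bar x+p^{-u}z,\qquad \Sigma_{\cJ}:=p^{-2u}\mathbb I+A_{\cJ}A_{\cJ}^\top,
\]
\[
F(u):=I(\cS;b_u\mid A),\qquad d(u):=m-p^{-2u}\,\E\tr\Sigma_{\cS}^{-1}.
\]
Given $(A,\cS)$, the vector $b_u$ has law $\mathcal N(0,\Sigma_{\cS})$. The
\emph{effective dimension} $d(u)$ is the expected sum of
$\varsigma^2/(\varsigma^2+p^{-2u})$ over the singular values $\varsigma$ of $A_{\cS}$.

The next lemma has two parts. Every $L$ nats of information on the support occupy one
dimension, and further information arrives only through the unoccupied dimensions. The
first part uses a penalized form of the maximal volume principle \cite{GT}.

\begin{lemma}\label{lem-info}
The following assertions hold for $0\le u\le u'$.
\begin{enumerate}[{\rm(i)}]
\item $F(u)\le L\,d(u)+3s+m\log L$.
\item $F(0)\le s$ and $0\le F(u')-F(u)\le L\int_u^{u'}(m-d(t))\,dt$.
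\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\cJ\subseteq\cS$ maximize $L^{-|\cJ|}\det\Sigma_{\cJ}$, with a fixed rule for
ties. Adding an index $i$ multiplies the determinant by
$1+A_i^\top\Sigma_{\cJ}^{-1}A_i$, and deleting one multiplies it by
$1-A_i^\top\Sigma_{\cJ}^{-1}A_i$. Hence
\begin{equation}\label{eq-vol}
A_i^\top\Sigma_{\cJ}^{-1}A_i\le L\quad(i\in\cS\setminus\cJ),\qquad
A_i^\top\Sigma_{\cJ}^{-1}A_i\ge1-1/L\quad(i\in\cJ).
\end{equation}
Summing the second inequality and using $\Sigma_{\cJ}\preceq\Sigma_{\cS}$ gives
\[
|\cJ|-s/L\le m-p^{-2u}\tr\Sigma_{\cJ}^{-1}\le m-p^{-2u}\tr\Sigma_{\cS}^{-1}.
\]
The set $\cJ$ is described by the groups that it meets and by one index in each of them.
Therefore
\begin{equation}\label{eq-HJ}
H(\cJ\mid A)\le s\log2+L\,\E|\cJ|\le L\,d(u)+2s.
\end{equation}
The first inequality in \eqref{eq-vol} gives
$\tr(\Sigma_{\cJ}^{-1}\Sigma_{\cS})\le m+sL$. Thus the relative entropy of
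$\mathcal N(0,\Sigma_{\cS})$ with respect to $\mathcal N(0,L\Sigma_{\cJ})$ is
\[
\frac12\Big(\frac{\tr(\Sigma_{\cJ}^{-1}\Sigma_{\cS})}{L}-m+m\log L
+\log\frac{\det\Sigma_{\cJ}}{\det\Sigma_{\cS}}\Big)\le\frac{s+m\log L}{2}.
\]
The reference law depends only on $(A,\cJ)$, so the same quantity bounds
$I(\cS;b_u\mid A,\cJ)$. Since $F(u)\le H(\cJ\mid A)+I(\cS;b_u\mid A,\cJ)$, assertion (i)
follows from \eqref{eq-HJ}.

(ii) Comparison with the reference law $\mathcal N(0,\mathbb I)$ yields
\[
F(0)\le I(\bar x;b_0\mid A)\le\tfrac12\E\|A\bar x\|_2^2\le n/(2p)\le s.
\]
In law, $b_u$ is obtained from $b_{u'}$ by adding independent noise. Hence
$F(u)\le F(u')$, and the differential entropies satisfy $h(b_{u'}\mid A)\le h(b_u\mid A)$.
Finally,
\[
F(u)=h(b_u\mid A)-\tfrac12\E\log\det(2\pi e\,\Sigma_{\cS}),\qquad
\frac{d}{du}\,\tfrac12\E\log\det\Sigma_{\cS}=-L\,(m-d(u)),
\]
which proves the remaining inequality.
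\end{proof}

\subsection{The limit of recovery bounds}

\begin{theorem}\label{thm-lower}
Suppose that a recovery scheme has exponent $\theta>0$.
\begin{enumerate}[{\rm(i)}]
\item It holds that $\liminf m/s\ge1/(1-e^{-\theta})$.
\item Suppose also that there is $c>0$ such that
$\PP(A_{\cS}^\top A_{\cS}\succeq c\,\mathbb I)\to1$ uniformly over sets $\cS$ of size $s$.
Then $\liminf m/s\ge1+1/\theta$, which is strictly larger.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume $m=\cO(s)$. Fix $u>\theta$ and apply the decoder
to $b_u$ with $\sigma:=p^{-u}\sqrt{mL}$. The noise has norm at most $\sigma$ with
probability at least $1-1/L$. Hence, with probability tending to one,
$\|x^*-\bar x\|_2\le(n/s)^\theta\sigma=o(\sqrt s)$.

In each group, guess that the index $i\in\cS$ is the position of the largest entry of
$|x^*|$. If the guess is wrong, the squared error in this group is at least
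$(\bar x_i-x_i^*)^2+(x_i^*)^2\ge\bar x_i^2/2$. For any $\xi>0$, the number of wrong guesses
is therefore at most
$|\{i\in\cS:|\bar x_i|\le\xi\}|+2\|x^*-\bar x\|_2^2/\xi^2$. It is also at most $s$, so its
expectation is $o(s)$. Fano's inequality, applied in each group, gives
\begin{equation}\label{eq-Fano}
F(u)\ge(1-o(1))\,sL .
\end{equation}

(i) By Lemma \ref{lem-info}, $F$ is Lipschitz and satisfies
$F'\le Lm+3s+m\log L-F$ almost everywhere. Integration yields
\[
F(u)\le s+(1-e^{-u})(Lm+3s+m\log L)=(1-e^{-u})\,mL+o(sL).
\]
Compare this with \eqref{eq-Fano} and let $u\downarrow\theta$.

(ii) The additional assumption gives $d(t)\ge(1-o(1))s$ for each fixed $t>0$. By Lemma
\ref{lem-info}(ii) and dominated convergence, $F(u)\le(m-s)uL+o(sL)$. We conclude as
before. The bound is strictly larger because $1/\theta>1/(e^\theta-1)$.
\end{proof}

\begin{remark}\label{rem-tail}
Assertion {\rm(i)} has a version that needs no normalization of $A$. Suppose that the data
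are $Ax$, where $x$ is within distance $\sigma$ of an $s$-sparse vector, and that
$\|x^*-x\|_2\le(n/s)^\theta\sigma$ is required. We may replace $A$ by a matrix with
$AA^\top=(n/m)\mathbb I$ whose row space contains the original one. For
$x=\bar x+p^{-u}\sqrt{m/n}\,z'$ with $z'\in\R^n$ standard normal, the data are distributed
as $b_u$, and the same proof applies.
\end{remark}

\section{Iterative thresholding algorithms}

In this section we attain the bound of Theorem \ref{thm-lower}(i). The vector $\bar x$ is
now deterministic, with support $\cS$.

\subsection{Thresholding operator and regularity condition}

The hard thresholding operator $\mathbb T_\tau$ keeps the entries of magnitude greater than
$\tau$ and sets the others to zero. It satisfies
\begin{equation}\label{eq-prox}
\mathbb T_\tau(y)\in\arg\min_x\ \|x-y\|_2^2+\tau^2\|x\|_0 .
\end{equation}
Like the $\ell_{1\text{-}2}$ operator of \cite{HWY}, it annihilates entries below the
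threshold and moves no entry by more than the threshold. In addition, it leaves large
entries unchanged. Consequently, an entry that has been found costs one measurement and no
longer acts as noise. To express this, put $\ell:=\log n$ and
\[
N(t):=|\{i:|\bar x_i|>t\}|,\qquad T(t):=\sum_{|\bar x_i|\le t}\bar x_i^2,\qquad
M(\bar x):=\sup_{t>0}\Big\{N(t)+\frac{2\ell\,T(t)}{t^2}\Big\}.
\]
For $\bar x\ne0$ and $n\ge2$, the supremum is attained at the magnitude of a nonzero entry
and equals \eqref{eq-M-intro}. Our assumption will be
\begin{equation}\label{eq-asp}
m\ge\ell\qquad\text{and}\qquad M(\bar x)\le(1-\eta)m
\end{equation}
for a fixed $\eta\in(0,1)$. We write $K:=m/\ell$.

\begin{lemma}\label{lem-band}
Suppose that \eqref{eq-asp} holds.
\begin{enumerate}[{\rm(i)}]
\item We have $|\cS|\le(1-\eta)m$. For each $t>0$, at most $2K$ entries of $\bar x$ have
magnitude in $(t/2,t]$.
\item For every index set $\cI$, we have $\|\bar x_{\cI}\|_1\le3\sqrt K\|\bar x_{\cI}\|_2$.
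\end{enumerate}
\end{lemma}

\begin{proof}
Letting $t\to0$ gives the bound on $|\cS|$. Since $T(t)\le Kt^2/2$, there are at most $2K$
magnitudes in $(t/2,t]$, and their sum is at most $2T(t)/t\le Kt$. Summing over
$t,t/2,t/4,\dots$ gives $\|\bar x_{\cI}\|_1\le2Kt+\|\bar x_{\cI}\|_2^2/t$. It remains to
minimize over $t$.
\end{proof}

The restricted isometry property is replaced by a condition on $A_{\cS}$ alone. List $\cS$
in decreasing order of $|\bar x_i|$. We call a subset of $\cS$ \emph{almost consecutive} if
it differs in at most $m/\sqrt\ell$ indices from a run of consecutive items of this list.
The run may be empty.

\begin{definition}\label{def-PIC}
The matrix $A$ satisfies the projected isometry condition ${\rm PIC}(\eta,\zeta)$ at
$\bar x$ if the singular values of $A_{\cS}$ lie in $[\eta/4,2]$ and
\begin{equation}\label{eq-PIC}
\Big|\,\|P_{\cJ}^\perp A\bar x_{\cI}\|_2^2-\Big(1-\frac{|\cJ|}{m}\Big)\|\bar x_{\cI}\|_2^2\Big|
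\le\zeta\|\bar x_{\cI}\|_2^2
\end{equation}
for all disjoint almost consecutive sets $\cI$ and $\cJ$.
\end{definition}

The following proposition is proved in Appendix \ref{app}.

\begin{proposition}\label{prop-PIC}
For $\eta,\zeta\in(0,1)$ there is $a>0$ such that the following holds for all large $n$. If
$m\ge\ell$ and $|\cS|\le(1-\eta)m$, then a Gaussian matrix satisfies
${\rm PIC}(\eta,\zeta)$ at $\bar x$ with probability at least $1-n^{-a}$.
\end{proposition}

\subsection{Iterative thresholding with continuation}

The algorithm is the ITAC of \cite{HWY} with the operator \eqref{eq-prox}. In this form it
appears in \cite{JJL}, and each step is a proximal gradient step for \eqref{eq-L0}
\cite{BD}.

\begin{algorithm}[ITAC]\label{alg-ITAC}
Given $v,\zeta,\gamma\in(0,1)$, set
\[
x^0:=0,\qquad \lambda_k:=\gamma^k\,\frac{\|b\|_2+\sigma}{\zeta\sqrt K},\qquad
\lambda_{\min}:=\frac{\sigma}{\zeta\sqrt K}.
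\]
While $\lambda_k\ge\lambda_{\min}$, compute
\[
x^{k+1}:=\mathbb T_{v\lambda_k}\big(x^k+vA^\top(b-Ax^k)\big).
\]
At the first $k$ with $\lambda_k<\lambda_{\min}$, output $x^*:=x^k$.
\end{algorithm}

The parameters depend only on $\eta$ and are chosen in the following order. Put
$c:=\eta^2/16$ and $D:=16/c$. Choose $v\le1/8$ with
\begin{equation}\label{eq-v}
2v\big(D^2+\log_2(4/v)\big)\le\eta/16 .
\end{equation}
Choose $\zeta$ small enough for Lemma \ref{lem-res} below, and put
$R:=\lceil\zeta^{-2}\rceil$. Finally, choose $\gamma<1$ with
\begin{equation}\label{eq-gamma}
\gamma\ge1-vc/4\qquad\text{and}\qquad\gamma^{-2R}\le1+\zeta/R .
\end{equation}

\begin{theorem}\label{thm-ITAC}
For each $\eta\in(0,1)$ there are $a,C>0$ such that the following holds for all large $n$.
Let $A$ be a Gaussian matrix, and let $\bar x$ satisfy \eqref{eq-asp}. Let $\varepsilon$ be
a fixed vector with $\|\varepsilon\|_2\le\sigma$, where $\sigma>0$ if $\bar x=0$. Then, with
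probability at least $1-n^{-a}$, every iterate of Algorithm \ref{alg-ITAC} satisfies
\begin{equation}\label{eq-conv}
\supp(x^k)\subseteq\cS\qquad\text{and}\qquad
\|x^k-\bar x\|_2\le C\gamma^k(\|b\|_2+\sigma).
\end{equation}
In particular, $\|x^*-\bar x\|_2\le C\sigma$ if $\sigma>0$, and $x^k\to\bar x$ if
$\sigma=0$.
\end{theorem}

We first study the \emph{restricted sequence}, in which the coordinates outside $\cS$ are
held at zero. In the next two lemmas, $x^k\in\R^{\cS}$ denotes this sequence, and both
\eqref{eq-asp} and ${\rm PIC}(\eta,\zeta)$ are assumed. We write
\[
h^k:=x^k-\bar x,\quad r^k:=b-Ax^k,\quad y^k:=x^k+vA_{\cS}^\top r^k,\quad
\cJ_k:=\supp(x^k),\quad \rho_k:=\lambda_k\sqrt K .
\]
A step $k$ is \emph{executed} if $\lambda_k\ge\lambda_{\min}$, that is, if
$\sigma\le\zeta\rho_k$.

\begin{lemma}\label{lem-err}
The following assertions hold.
\begin{enumerate}[{\rm(i)}]
\item Every iterate satisfies $\|h^k\|_2\le D\rho_k$.
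\item The sum of $\|r^k\|_2^2/\lambda_k^2$ over the executed steps is at most $C_1m$, where
$C_1$ depends only on $\eta$, $v$ and $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $y^k-\bar x=(\mathbb I-vA_{\cS}^\top A_{\cS})h^k+vA_{\cS}^\top\varepsilon$, we
have
\begin{equation}\label{eq-y}
\|y^k-\bar x\|_2\le(1-vc)\|h^k\|_2+2v\sigma .
\end{equation}
Let $\cI:=\cS\setminus\cJ_{k+1}$. For $i\in\cI$ we have $|y_i^k|\le v\lambda_k$, and so
$\bar x_i^2\le(y_i^k-\bar x_i)^2+2v\lambda_k|\bar x_i|$. The other entries are not changed
by thresholding. Hence
\begin{equation}\label{eq-h}
\|h^{k+1}\|_2^2\le\|y^k-\bar x\|_2^2+2v\lambda_k\|\bar x_{\cI}\|_1 .
\end{equation}
By Lemma \ref{lem-band}(ii) and $\|\bar x_{\cI}\|_2\le\|h^{k+1}\|_2$, the last term is at
most $6v\rho_k\|h^{k+1}\|_2$. It follows that
\[
\|h^{k+1}\|_2\le\|y^k-\bar x\|_2+6v\rho_k\le(1-vc)\|h^k\|_2+8v\rho_k .
\]
Moreover, $\|h^0\|_2\le(\|b\|_2+\sigma)/\sqrt c\le D\rho_0$ and $(1-vc)D+8v\le\gamma D$.
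Assertion (i) follows by induction.

(ii) In \eqref{eq-h}, the indices with $|\bar x_i|>8\lambda_k/c$ contribute at most
$(vc/4)\|h^{k+1}\|_2^2$ to the last term. By convexity, the square of the right-hand side
of \eqref{eq-y} is at most $(1-vc)\|h^k\|_2^2+4v\sigma^2/c$. With
$e_k:=\|h^k\|_2^2/\lambda_k^2$ and \eqref{eq-gamma}, we obtain
\[
\Big(1-\frac{3vc}{4}\Big)e_{k+1}\le(1-vc)e_k+\frac{4v\sigma^2}{c\lambda_k^2}
+2v\sum_{|\bar x_i|\le8\lambda_k/c}\frac{|\bar x_i|}{\lambda_k}.
\]
Sum this over any initial segment of the executed steps. The terms $\sigma^2/\lambda_k^2$
add up to at most $K/(1-\gamma)$. For each $i\in\cS$, the terms $|\bar x_i|/\lambda_k$ that
occur add up to at most $8/(c(1-\gamma))$. Since $e_0\le D^2K$, the sum of the $e_k$ is at
most a constant times $K+|\cS|\le2m$. Finally, $\|r^k\|_2\le2\|h^k\|_2+\sigma$.
\end{proof}

The leading constant in \eqref{eq-main} requires a sharper bound on the residual.

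\begin{lemma}\label{lem-res}
If $\zeta$ is small enough in terms of $\eta$ and $v$, and $n$ is large, then every executed
step satisfies $2\|r^k\|_2^2\le(1-\eta/2)\rho_k^2$.
\end{lemma}

\begin{proof}
Constants implied by $\cO(\cdot)$ depend only on $\eta$ and $v$. We take $n$ so large that
$1/\ell\le\zeta$ and that each quantity $\cO(K)$ below is at most $m/\sqrt\ell$.

Comparing $x^{j+1}$ with $x^j$ in \eqref{eq-prox} and using
$\|A_{\cS}\|^2\le4\le1/(2v)$ gives the descent inequality
\begin{equation}\label{eq-descent}
\|r^{j+1}\|_2^2+v\lambda_j^2|\cJ_{j+1}|+\frac{1}{2v}\|x^{j+1}-x^j\|_2^2
\le\|r^j\|_2^2+v\lambda_j^2|\cJ_j| .
\end{equation}
Since $\lambda_j$ decreases, it implies $\|r^k\|_2\le\|b\|_2\le\zeta\rho_0$. For $k\le R$ we
have $\rho_0^2\le2\rho_k^2$, and the claim follows. Now fix an executed $k>R$, and write
$\lambda:=\lambda_k$ and $\rho:=\rho_k$. For $k-R\le j\le k$, \eqref{eq-gamma} gives
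$\lambda^2\le\lambda_j^2\le(1+\zeta/R)\lambda^2$.

\emph{Step 1: a recent iterate is almost stationary.}
Let $\cH:=\{i:|\bar x_i|>v\lambda/2\}$ and $k-R\le j\le k$. Each $i\in\cJ_j\setminus\cH$ has
$|h_i^j|\ge v\lambda/2$. Each $i\in\cH\setminus\cJ_j$ has either $|h_i^j|>\lambda$ or
$v\lambda/2<|\bar x_i|\le\lambda$. Lemmas \ref{lem-band}(i) and \ref{lem-err}(i) therefore
give
\begin{equation}\label{eq-count}
|\cJ_j\setminus\cH|=\cO(K),\qquad|\cH\setminus\cJ_j|\le2K\big(D^2+\log_2(4/v)\big).
\end{equation}
Put $\Phi_j:=\|r^j\|_2^2+v\lambda^2|\cJ_j|$. By \eqref{eq-descent} and \eqref{eq-count},
\begin{equation}\label{eq-Phi}
\Phi_{j+1}+\frac1{2v}\|x^{j+1}-x^j\|_2^2\le\Phi_j+\cO(\zeta\rho^2/R)\qquad(k-R\le j<k).
\end{equation}
Also, $\Phi_{k-R}-\Phi_k=\cO(\rho^2)$. Since $R\ge\zeta^{-2}$, there is $j\in(k-R,k]$ with
$\|x^j-x^{j-1}\|_2=\cO(\zeta\rho)$. Fix this $j$ and put
\[
\cJ:=\cJ_j,\qquad\cI:=\cS\setminus\cJ,\qquad\kappa:=1-|\cJ|/m\in[\eta,1],\qquad
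\bar r:=P_{\cJ}^\perp A\bar x_{\cI}.
\]
Note that $\|\bar x_{\cI}\|_2\le\|h^j\|_2=\cO(\rho)$. On $\cJ$, the vector $x^j-x^{j-1}$
equals $vA_{\cJ}^\top r^{j-1}$. Hence the projections of $r^{j-1}$ and $r^j$ onto the range
of $A_{\cJ}$ have norm $\cO(\zeta\rho)$. As
$P_{\cJ}^\perp r^j=\bar r+P_{\cJ}^\perp\varepsilon$, we obtain
\begin{equation}\label{eq-rbar}
\|r^j-\bar r\|_2+\|r^{j-1}-\bar r\|_2=\cO(\zeta\rho).
\end{equation}

\emph{Step 2: the residual at this iterate.}
Put $t:=(1+\eta/8)\lambda/\kappa$ and $\cI':=\{i\in\cI:|\bar x_i|>t\}$, so that
$\cI'\subseteq\cH\setminus\cJ$. By \eqref{eq-count}, the sets $\cJ$, $\cJ\cap\cH$, $\cI$,
$\cI'$ and $\cI\setminus\cI'$ are almost consecutive. Applying \eqref{eq-PIC} to the last
three and polarizing gives
\[
\langle A\bar x_{\cI'},\bar r\rangle=\kappa\|\bar x_{\cI'}\|_2^2+\cO(\zeta\rho^2).
\]
For $i\in\cI$ we have $vA_i^\top r^{j-1}=y_i^{j-1}+(x_i^j-x_i^{j-1})$ and
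$|y_i^{j-1}|\le v\lambda_{j-1}$. Together with \eqref{eq-rbar} and
$\|\bar x_{\cI'}\|_1\le\|\bar x_{\cI'}\|_2^2/t$, this gives
\[
\langle A\bar x_{\cI'},\bar r\rangle\le\frac{\kappa}{1+\eta/8}\|\bar x_{\cI'}\|_2^2
+\cO(\zeta\rho^2).
\]
Thus $\|\bar x_{\cI'}\|_2^2=\cO(\zeta\rho^2)$, and so
$\|\bar x_{\cI}\|_2^2\le T(t)+\cO(\zeta\rho^2)$. By Lemma \ref{lem-band}(i) and
\eqref{eq-count}, $N(t)=|\cJ|+\cO(K)$. Assumption \eqref{eq-asp} now yields
$2T(t)\le Kt^2(\kappa-\eta+\cO(\zeta))$. Using \eqref{eq-PIC} and \eqref{eq-rbar}, we
conclude that
\begin{equation}\label{eq-rj}
\begin{aligned}
2\|r^j\|_2^2\le2\kappa T(t)+\cO(\zeta\rho^2)
&\le\big((1+\eta/8)^2(1-\eta/\kappa)+\cO(\zeta)\big)\rho^2\\
&\le\big(1-3\eta/4+\cO(\zeta)\big)\rho^2 .
\end{aligned}
\end{equation}

\emph{Step 3: from $j$ to $k$.}
By \eqref{eq-rbar}, $A\bar x_{\cI}$ differs from $\bar r+Ah^j_{\cJ}$ by $\cO(\zeta\rho)$.
The vector $\bar r$ is orthogonal to the range of $A_{\cJ}$, and $Ah^j_{\cJ}$ has distance
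at least $\sqrt c\,\|h^j_{\cJ\setminus\cH}\|_2$ from the range of $A_{\cJ\cap\cH}$. Hence
\[
c\|h^j_{\cJ\setminus\cH}\|_2^2\le\|P_{\cJ\cap\cH}^\perp A\bar x_{\cI}\|_2^2
-\|P_{\cJ}^\perp A\bar x_{\cI}\|_2^2+\cO(\zeta\rho^2)=\cO(\zeta\rho^2),
\]
where the last estimate uses \eqref{eq-PIC} and \eqref{eq-count}. It follows that
$|\cJ\setminus\cH|=\cO(\zeta K)$. By \eqref{eq-Phi}, \eqref{eq-count} and \eqref{eq-v},
\[
\|r^k\|_2^2\le\|r^j\|_2^2+v\lambda^2\big(|\cJ\setminus\cH|+|\cH\setminus\cJ_k|\big)
+\cO(\zeta\rho^2)\le\|r^j\|_2^2+\big(\eta/16+\cO(\zeta)\big)\rho^2 .
\]
With \eqref{eq-rj}, this gives $2\|r^k\|_2^2\le(1-5\eta/8+\cO(\zeta))\rho^2$. The claim
follows for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ITAC}]
By Lemma \ref{lem-band}(i) and Proposition \ref{prop-PIC}, we may condition on a submatrix
$A_{\cS}$ that satisfies ${\rm PIC}(\eta,\zeta)$. This determines $b$, the thresholds and
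the restricted sequence, while the other columns remain independent and Gaussian.

Put $\omega_k:=2\|r^k\|_2^2/\rho_k^2$ for the executed steps. By Lemmas \ref{lem-err} and
\ref{lem-res}, $\omega_k\le1-\eta/2$ and $\sum_k\omega_k\le2C_1\ell$. For $i\notin\cS$, the
Gaussian tail bound gives
\[
\PP\big(|A_i^\top r^k|>\lambda_k\big)\le2e^{-\ell/\omega_k}\le4\omega_k\,n^{-1-\eta/2},
\]
because $\omega\mapsto e^{-\ell/\omega}/\omega$ increases on $(0,1]$. Summing over $i$ and
$k$, we see that none of these events occurs, except with probability at most
$8C_1\ell\,n^{-\eta/2}$. In that case, induction on $k$ shows that Algorithm
\ref{alg-ITAC} generates the restricted sequence. Lemma \ref{lem-err}(i) then gives
\eqref{eq-conv} with $C:=D/\zeta$.
\end{proof}

\begin{remark}
The $\ell_{1\text{-}2}$ penalty cannot remove the logarithmic factor in this way. Let $A$
be Gaussian, $s=|\cS|\le(1-\eta)m$ and $\log n\le m=o(n)$. If $\bar x\ne0$ locally minimizes
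$\|x\|_1-\|x\|_2$ subject to $Ax=A\bar x$, then some $y$ satisfies
$A_i^\top y={\rm sign}(\bar x_i)-\bar x_i/\|\bar x\|_2$ on $\cS$ and $|A_i^\top y|\le1$
elsewhere. With high probability, the first condition forces $\|y\|_2\ge(\sqrt s-1)/2$. The
second forces $\|y\|_2^2=\cO(m/\log(n/m))$, by the inradius bound for Gaussian polytopes
\cite{LPRT}. So for $s\ge2$, order $s\log(n/m)$ measurements are needed, whatever the
magnitudes of $\bar x$ are.
\end{remark}

\subsection{Continuation with random gains}

Multiplying the columns of a Gaussian matrix by gains amounts to multiplying the entries of
$\bar x$ by them. One distribution of gains makes $M$ small for every signal.

\begin{theorem}\label{thm-gain}
Let $\theta>0$, $\beta:=1/(1-e^{-\theta})$ and $\alpha>\beta$. Let
$\Theta_1,\dots,\Theta_n$ be independent with density $f(u)=\beta e^{-u}$ on $[0,\theta]$,
and put $\Gamma:={\rm diag}(n^{-\Theta_i})$. Let $A:=G\Gamma$, where $G$ is an independent
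Gaussian matrix. There are $\eta,a,C>0$, depending only on $\alpha$ and $\theta$, such that
the following holds for large $n$, $s\ge\log^3n$ and $m\ge\alpha s$.

Fix $\bar x$ with $\|\bar x\|_0\le s$, $\sigma>0$ and $\varepsilon$ with
$\|\varepsilon\|_2\le\sigma$. Apply Algorithm \ref{alg-ITAC} to $(G,b)$ and multiply its
iterates by $\Gamma^{-1}$. With probability at least $1-n^{-a}$, the resulting vectors
satisfy \eqref{eq-conv} with $Cn^\theta$ in place of $C$. In particular,
\[
\supp(x^*)\subseteq\cS\qquad\text{and}\qquad\|x^*-\bar x\|_2\le Cn^\theta\sigma .
\]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1)$ with $(1+2\eta)\beta\le(1-\eta)\alpha$. We have
$b=G(\Gamma\bar x)+\varepsilon$ and $\|\Gamma^{-1}\|\le n^\theta$. By Theorem
\ref{thm-ITAC}, it suffices to show that $M(\Gamma\bar x)\le(1+2\eta)\beta s$ with
probability at least $1-1/n$. We may assume $\bar x\ne0$.

Let $\psi(y):=1$ for $y>1$ and $\psi(y):=2\ell y^2$ for $0\le y\le1$. Then
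\[
M(\Gamma\bar x)=\max_{j\in\cS}\ \sum_{i\in\cS}\psi\big(n^{-\Theta_i}|\bar x_i|/t_j\big),
\qquad t_j:=n^{-\Theta_j}|\bar x_j| .
\]
For every real $u$,
\begin{equation}\label{eq-key}
\E\,\psi(n^{u-\Theta_i})=\PP(\Theta_i<u)+\int_u^\infty2\ell e^{-2\ell(y-u)}f(y)\,dy
\le\PP(\Theta_i<u)+\sup_{y\ge u}f(y)\le\beta .
\end{equation}
Indeed, for $0\le u\le\theta$ the last two terms are $\beta(1-e^{-u})$ and $\beta e^{-u}$,
and the other cases are immediate.

Fix $j$ and condition on $\Theta_j$. The terms with $i\ne j$ are independent, lie in
$[0,2\ell]$, and have total mean at most $\beta s$. By the Chernoff bound, their sum exceeds
$(1+\eta)\beta s$ with probability at most
$\exp(-\eta^2\beta s/(6\ell))\le\exp(-\eta^2\ell^2/6)$. The term $i=j$ equals
$2\ell\le\eta\beta s$. A union bound over $j$ finishes the proof.
\end{proof}

\begin{remark}
For $s=n^{o(1)}$, Theorem \ref{thm-gain} already matches Theorem \ref{thm-lower}(i), with a
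single run of the ITAC. The two bounds meet for the following reason. By \eqref{eq-key},
the algorithm succeeds when the distribution function $Q$ of $\Theta_i$ satisfies
$Q+Q'<m/s$. By Lemma \ref{lem-info}, the normalized information $Q=F/(sL)$ of any scheme
satisfies $Q+Q'\le m/s+o(1)$.
\end{remark}

\subsection{Continuation followed by truncation}

It remains to replace $n^\theta$ by $(n/s)^\theta$ for larger $s$. We split the coordinates
into blocks that contain few nonzero entries. The blocks on which the ITAC fails are then
repaired by an iteration with the truncation operator $\mathbb H_{s_1}$, which keeps $s_1$
entries of largest magnitude. We use the following known result.

\begin{lemma}[{\cite[Theorem 6.18]{FoRa}}]\label{lem-IHT}
Let $B$ have restricted isometry constant $\delta_{3s_1}\le1/2$, and let
$b'=Bz+\varepsilon'$ with $\|z\|_0\le s_1$. Then the sequence $z^0:=0$,
$z^{k+1}:=\mathbb H_{s_1}(z^k+B^\top(b'-Bz^k))$ satisfies
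$\|z^k-z\|_2\le0.9^k\|z\|_2+22\|\varepsilon'\|_2$.
\end{lemma}

Let $\theta>0$ and $\alpha>1/(1-e^{-\theta})$. Choose $\theta'\in(0,\theta)$,
$\alpha'>1/(1-e^{-\theta'})$ and $\nu>0$ with $(1+\nu)\alpha'<\alpha$. In this subsection
$L:=\log(n/s)\to\infty$, and we assume $s\ge L^4$. Put
\[
q:=\lfloor s/L^4\rfloor,\qquad s_0:=s/q,\qquad n_0:=\lceil n/q\rceil,\qquad
m_0:=\lceil(1+\nu)\alpha's_0\rceil,
\]
\[
s_1:=\lceil s/L^{3/2}\rceil,\qquad m_1:=\lceil s/L^{1/4}\rceil,\qquad
\sigma_0:=L\sigma/\sqrt q,\qquad\sigma_1:=L^3\sqrt{m_0}\,\sigma_0 .
\]
Then $L^4\le s_0\le2L^4$ and $n_0=(n/s)^{1+o(1)}$.

Pad the signal with zeros to length $qn_0$, and partition its coordinates uniformly at
random into $q$ blocks of size $n_0$. Measure block $j$ by an $m_0\times n_0$ matrix
$G_j\Gamma_j$ from Theorem \ref{thm-gain}, with $(n_0,\theta',\alpha')$ in place of
$(n,\theta,\alpha)$. Measure the whole signal by a Gaussian matrix
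$B\in\R^{m_1\times n}$. All these choices are independent. Denote the corresponding parts
of the data by $b_1,\dots,b_q,b_B$, and those of the noise by
$\varepsilon_1,\dots,\varepsilon_q,\varepsilon_B$.

The resulting matrix $A$ has $qm_0+m_1\le\alpha s$ rows for large $L$, and
$\E\|A\|_F^2\le2n$. Dividing $A$ by $\sqrt2$ only replaces $\sigma$ by $\sqrt2\sigma$. This
does not affect the estimates below, so we omit the factor.

\begin{algorithm}\label{alg-two}
Perform the following two stages.
\begin{enumerate}[{\rm(1)}]
\item For each $j$, draw an independent $\xi_j\sim\mathcal N(0,L^4\sigma_0^2\mathbb I)$.
Decode $b_j+\xi_j$ as in Theorem \ref{thm-gain}, with noise level $\sigma_1$. Replace the
result by zero if it has more than $m_0$ nonzero entries or norm greater than
$n_0^\theta(\|b_j+\xi_j\|_2+\sigma_1)$. Assemble the blocks and drop the padding to obtain
$\hat x$.
\item Run the iteration of Lemma \ref{lem-IHT} with $b':=b_B-B\hat x$ until
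$0.9^k\|b'\|_2\le\sigma$. Output $x^*:=\hat x+z^k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm-main}
Let $\theta>0$ and $\alpha>1/(1-e^{-\theta})$. Suppose that $n/s\to\infty$ and
$s\ge\log^4(n/s)$. Then the above matrix and Algorithm \ref{alg-two} form a recovery scheme
with $m\le\alpha s$ and exponent $\theta$. The guarantee remains valid if the noise is
chosen as a function of $A$. With probability tending to one, each run of thresholding
takes $\cO(\log n+\log(1+\|b\|_2/\sigma))$ iterations.
\end{theorem}

\begin{proof}
Call a block \emph{good} if its first-stage result is not replaced by zero, is supported in
$\cS$, and has error at most $Cn_0^{\theta'}\sigma_1$, with $C$ as in Theorem
\ref{thm-gain}. Otherwise call it \emph{bad}.

Let $X_j$ be the number of indices of $\cS$ in block $j$. It is hypergeometric, so its mean
and variance are at most $s_0$. On the event $E_j:=\{X_j>(1+\nu)s_0\}$ we have
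$X_j\le(1+\nu)(X_j-\E X_j)^2/(\nu^2s_0)$. Hence
\begin{equation}\label{eq-X}
\E[X_j1_{E_j}]=\cO(1)\qquad\text{and}\qquad\PP(E_j)=\cO(L^{-4}).
\end{equation}

Suppose first that $\varepsilon_j=0$. The noise in block $j$ is then $\xi_j$. It is
independent of the matrix, and its norm exceeds $\sigma_1$ with probability at most
$L^{-2}$. Outside this event and $E_j$, Theorem \ref{thm-gain} applies with sparsity bound
$(1+\nu)s_0$. Its conclusion, used at $k=0$ and at the output, shows that the result has at
most $m_0$ nonzero entries and norm at most $2Cn_0^{\theta'}(\|b_j+\xi_j\|_2+\sigma_1)$. So
the result is not replaced, and the block is bad with probability $\cO(L^{-2})$.

For general noise, condition on the randomness that defines $A$. If
$\|\varepsilon_j\|_2\le\sigma_0$, the laws of $\varepsilon_j+\xi_j$ and $\xi_j$ are within
$L^{-2}$ in total variation. Moreover, at most $q/L^2$ blocks have
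$\|\varepsilon_j\|_2>\sigma_0$. The expected number of bad blocks is therefore
$\cO(q/L^2)$.

Write $\bar x-\hat x=z+e$, where $z$ is the part on bad blocks and $e$ is the part on good
blocks. A bad block contributes at most $2m_0+X_j1_{E_j}$ nonzero entries to $z$. By
\eqref{eq-X}, $\E\|z\|_0=\cO(s/L^2)$, so $\|z\|_0\le s_1$ with probability tending to one.
The vector $e$ is supported in $\cS$ and satisfies
\[
\|e\|_2\le C\sqrt q\,n_0^{\theta'}\sigma_1=(n/s)^{\theta'+o(1)}\sigma .
\]
Since $s_1\log(en/s_1)=o(m_1)$, the standard estimates for Gaussian matrices
\cite[Theorems 9.26 and 9.27]{FoRa} give $\delta_{3s_1}\le1/2$ for $B$ and
$\|B_{\cS}\|\le2+\sqrt{s/m_1}\le L$, with probability tending to one. Thus
$b'=Bz+\varepsilon'$, where $\varepsilon':=Be+\varepsilon_B$ has norm at most
$L\|e\|_2+\sigma$. Also, $\|z\|_2\le\sqrt2(\|b'\|_2+\|\varepsilon'\|_2)$. By Lemma
\ref{lem-IHT},
\[
\|x^*-\bar x\|_2\le\|z^k-z\|_2+\|e\|_2\le(n/s)^{\theta'+o(1)}\sigma\le(n/s)^\theta\sigma .
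\]
Finally, with probability tending to one, the ratios $\|b_j+\xi_j\|_2/\sigma_1$ and
$\|b'\|_2/\sigma$ are at most $n^{\cO(1)}(1+\|b\|_2/\sigma)$. For the second ratio this
follows from the replacement rule in stage (1). The two stopping rules then give the
iteration count.
\end{proof}

\begin{remark}
Theorems \ref{thm-lower}(i) and \ref{thm-main} together prove \eqref{eq-main}. The same
formula holds in the setting of Remark \ref{rem-tail}, with $\sigma$ given to the decoder.
Indeed, if $\|x-\bar x\|_2\le\sigma$, then $A(x-\bar x)$ is a noise vector that depends on
$A$ and has norm at most $L\sigma$ with probability at least $1-L^{-2}$. The factor $L$ is
absorbed by an arbitrarily small change of the exponent.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop-PIC}}\label{app}

By \cite[Theorem 9.26]{FoRa}, the singular values of $A_{\cS}$ are within
$\sqrt{|\cS|/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$. Since
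$\sqrt{|\cS|/m}\le1-\eta/2$, the choice $t=\eta/4$ gives the first requirement of
Definition \ref{def-PIC}.

Fix disjoint sets $\cI,\cJ\subseteq\cS$ with $\cI\ne\emptyset$. The Gaussian vector
$A\bar x_{\cI}$ is independent of $A_{\cJ}$, which has rank $|\cJ|$ almost surely. Hence
$m\|P_{\cJ}^\perp A\bar x_{\cI}\|_2^2/\|\bar x_{\cI}\|_2^2$ is a chi-square variable with
$m-|\cJ|$ degrees of freedom. It differs from its mean by more than $\zeta m$ with
probability at most $2e^{-\zeta^2m/8}$. The number of almost consecutive sets is at most
\[
(m+1)^2\sum_{j\le m/\sqrt\ell}\binom mj=e^{o(m)},
\]
uniformly in $m\ge\ell$ as $n\to\infty$. A union bound over pairs of such sets shows that
${\rm PIC}(\eta,\zeta)$ fails with probability at most $e^{-am}\le n^{-a}$, for some $a>0$
and all large $n$. \qed

\end{document}
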